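# The Exact Superlinear Orders of the Simplified Jacobi–Davidson Method with Unpreconditioned CG or MINRES

Claude

*Autonomous unpublished manuscript*

We consider the simplified Jacobi–Davidson method, in exact arithmetic, for the simple smallest eigenvalue of a Hermitian matrix with $n\ge2$ distinct eigenvalues. The correction equation is solved by unpreconditioned CG or MINRES from the zero vector. Known estimates offer every order between one and three, according to the inner tolerance. We prove that only finitely many of these orders occur. Over all starting vectors and stopping rules, the possible limits greater than one of $\ln\|r_{k+1}\|/\ln\|r_k\|$, where $r_k$ is the outer residual, are precisely $3$ and the first $\max\{n-3,0\}$ terms of an explicit sequence of algebraic numbers $2,\ 2.3028,\ 2.3744,\dots$. At every other tolerance exponent in $(1,3)$, all convergent runs have a strictly higher R-order than the standard estimate gives. For the $j$th order in the sequence, $2\lceil j/2\rceil$ inner iterations are necessary and sufficient. No limit strictly between one and two occurs even with a fixed positive definite preconditioner.

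## 1. Introduction

Consider a Hermitian matrix $A$ with distinct eigenvalues $\lambda_1<\dots<\lambda_n$, where $n\ge2$ and $\lambda_1$ is simple. We seek $x_1$ such that

$$Ax_1=\lambda_1x_1,\qquad \|x_1\|=1. \tag{1}$$

Norms are Euclidean, and arithmetic is exact throughout.

For a unit vector $u$, put $\theta=u^*Au$, $r=Au-\theta u$, and $\Pi=I-uu^*$. The Jacobi–Davidson (JD) method [2] is built on the correction equation

$$Jt=-r,\qquad J=\Pi(A-\theta I)\Pi,\qquad t\perp u. \tag{2}$$

Its simplified form replaces $u$ by the normalized vector $u+t$. With exact solves, this is the cubically convergent Rayleigh quotient iteration [3]. In practice, a Krylov solver is stopped with an inner residual $\eta=Jt+r$. Near $x_1$, one then has the standard estimate

$$\|\eta_k\|\le\xi\|r_k\|^{\rho}\quad\Longrightarrow\quad \|r_{k+1}\|=O(\|r_k\|^{\rho}),\qquad 1<\rho\le3. \tag{3}$$

Zhao and Guo [1] analyze the method through the polynomial of the inner solver. They obtain linear convergence for inner accuracy $O(\|r_k\|)$ and quadratic convergence for accuracy $O(\|r_k\|^2)$, under hypotheses on that polynomial. They also suggest that the rate is cubic in favorable cases, and they estimate the number of inner iterations.

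To see how far such results can be improved, one needs to know which orders a Krylov solver actually produces. We say that a run converging to $x_1$ has *exact order* $\rho$ if

$$\lim_{k\to\infty}\frac{\ln\|r_{k+1}\|}{\ln\|r_k\|}=\rho. \tag{4}$$

For $j\ge1$, let $\rho_j$ be the unique root in $(1,3)$ of

$$x^{j-1}(x^2-2x-1)=x-3. \tag{5}$$

Thus $\rho_1=2$, $\rho_2=(1+\sqrt{13})/2$, $\rho_3\approx2.3744$, and $\rho_4\approx2.3987$. For unpreconditioned CG or MINRES started from zero, we prove the following.

* Over all starting vectors and stopping rules, the exact orders greater than one are precisely $3$ and the $\rho_j$ with $j\le n-3$. The list does not depend on where the eigenvalues lie.
* For $1<\rho<3$, the R-order given by (3) is best possible if and only if $\rho$ is in this list. In particular, the quadratic estimate of [1] is sharp for $n\ge4$ and a suitable $\xi$, while no estimate (3) with $1<\rho<2$ is sharp for any matrix.
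* The least eventual bound on the inner iteration number that permits exact order $\rho_j$ is $2\lceil j/2\rceil$.

The absence of exact orders in $(1,2)$ is also proved for any fixed Hermitian positive definite preconditioner.

Estimates like (3) go back to inexact Newton theory [4]. For eigenproblems, see van den Eshof [5], Jia and Wang [6], and Absil, Baker, and Gallivan [7]. Bai and Miao [8] and Jia [9, 10] use properties of Krylov solvers to weaken the accuracy requirements. These works give sufficient conditions for a rate. To our knowledge, the set of attained orders has not been determined before.

Our method of following spectral weights through repeated Krylov steps comes from Akaike [11] and Forsythe [12]. It was recently developed by Colbrook, Stepaniants, and Townsend [13] for a fixed restart length. Here the length is arbitrary, and the nonlinearity of the eigenproblem is essential.

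Section 2 describes one outer step. Section 3 classifies the orders. Section 4 treats inner iteration numbers and preconditioning, and Section 5 concludes.

## 2. Preliminaries

The method is stated in Algorithm 1. The numbers $m_k$ may be chosen by any rule.

> **Algorithm 1: The inexact simplified JD iteration.** Choose a unit vector $u_0$ and a solver, CG or MINRES. For $k=0,1,\dots$:
> 1. Form $\theta_k$, $r_k$, and equation (2).
> 2. Take $m_k\ge1$ steps of the solver from the zero vector, stopping at the latest when (2) is solved exactly. Call the result $t_k$ and its residual $\eta_k$.
> 3. Set $u_{k+1}=(u_k+t_k)/\|u_k+t_k\|$.

In this section we drop $k$ and mark the next iterate by a tilde. Let $E_i$ be the spectral projector of $\lambda_i$, and let $\phi$ be the angle between $u$ and $x_1$. Put

$$y_i=\frac{\|E_iu\|}{\|E_1u\|},\qquad \varepsilon=\tan\phi=\Big(\sum_{i\ge2}y_i^2\Big)^{1/2}. \tag{6}$$

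Let $y_{(l)}$ be the $l$th largest of the $y_i$, with $y_{(l)}=0$ for $l>n$. We always assume that $\varepsilon$ is positive and below a threshold depending only on $A$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $cY\le X\le CY$, with positive constants depending only on $A$. Thus $\|r\|\asymp\varepsilon$ and $\theta-\lambda_1\asymp\varepsilon^2$.

For a unit vector $v\perp u$, we have $v^*Av+\theta\ge\lambda_1+\lambda_2$. Hence all eigenvalues of $J$ on $u^\perp$ are $\asymp1$; compare [14]. After $m$ steps, both solvers give

$$t=\sum_{l=1}^mp_lJ^{l-1}r,\qquad \eta=p(J)r,\qquad p(x)=\sum_{l=0}^mp_lx^l=\prod_{l=1}^m(1-x/\mu_l), \tag{7}$$

where the $\mu_l$ are Ritz values (CG) or harmonic Ritz values (MINRES). Since $\mu_l\asymp1$, we have $|p_l|\lesssim1$, $(-1)^mp_m\asymp1$, and $\|t\|,\|\eta\|\lesssim\varepsilon$.

As in [1, Lemma 2.1], we express these vectors by polynomials in $A$. Define

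$$f_0=1,\qquad f_{l+1}(\lambda)=(\lambda-\theta)f_l(\lambda)-r^*f_l(A)u.$$

By induction, $f_l(A)u=J^{l-1}r$ for $l\ge1$, and $f_l=(\lambda-\lambda_1)^l+O(\varepsilon^2)$ coefficientwise. In particular, $m$ is admissible exactly when at least $m+1$ of the $y_i$ are nonzero. With $g=\sum_{l=0}^m p_lf_l$, $P=\sum_{l=0}^m p_lf_{l+1}$, and $\omega=-r^*t$, we obtain

$$u+t=g(A)u,\qquad \eta=P(A)u,\qquad (\lambda-\theta)g(\lambda)=P(\lambda)-\omega. \tag{8}$$

The polynomial $P$ has degree $m+1$, bounded coefficients, and leading coefficient $p_m$. Finally, for an index set $T$, put

$$\pi_T(\lambda)=\prod_{i\in T}(\lambda-\lambda_i),\qquad h=\Big(\sum_iy_i^2P(\lambda_i)^2\Big)^{1/2}=\frac{\|\eta\|}{\cos\phi}.$$

**Lemma 2.1.** *For every set $T$ of $m+1$ indices,*

$$(-1)^m\sum_{i\notin T}y_i^2P(\lambda_i)\pi_T(\lambda_i)\asymp h^2. \tag{9}$$

*Proof.* The vector $\eta$ is orthogonal to $f_l(A)u$ for all $l\in\{0,\dots,m+1\}\setminus\{l_0\}$, where $l_0=m+1$ for CG and $l_0=1$ for MINRES. Write $\pi_T=\sum b_lf_l$. Then

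$$\eta^*\pi_T(A)u=b_{l_0}\,\eta^*f_{l_0}(A)u,\qquad \|\eta\|^2=p_{l_0-1}\,\eta^*f_{l_0}(A)u.$$

So the sum in (9) equals $h^2b_{l_0}/p_{l_0-1}$. For CG, the factor multiplying $h^2$ is $1/p_m$. For MINRES, it is $b_1=\pi_T'(\lambda_1)+O(\varepsilon^2)$, and

$$(-1)^m\pi_T'(\lambda_1)=\sum_{i\in T}\prod_{l\in T\setminus\{i\}}(\lambda_l-\lambda_1)>0.\qquad\square$$

**Lemma 2.2.** *There are factors $\kappa_i\asymp1$ such that*

$$\tilde y_i=\kappa_iy_i\,|P(\lambda_i)-\omega|\qquad(i\ge2). \tag{10}$$

*We have $|\omega|\lesssim\varepsilon^2$, and $\omega\asymp\varepsilon^2$ if $h/\varepsilon$ is small enough. Moreover,*

$$h\asymp y_{(m+2)},\qquad \tilde\varepsilon\asymp h+\varepsilon^3. \tag{11}$$

*Proof.* Since $\|t\|\lesssim\varepsilon$, we have $g(\lambda_1)=1+O(\varepsilon)$. Thus (8) gives (10) with $\kappa_i=1/((\lambda_i-\theta)g(\lambda_1))$. The claims on $\omega$ follow from $\omega=r^*J^{-1}(r-\eta)$, with the inverse taken on $u^\perp$.

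Let $T$ index the $m+1$ largest $y_i$. By (9) and the Cauchy–Schwarz inequality, $h^2\lesssim h\,y_{(m+2)}$. Conversely, the divided difference of $P$ on any $m+2$ eigenvalues is $p_m$, so $|P|\gtrsim1$ at one of them. Hence $h\gtrsim y_{(m+2)}$.

Let $w=(A-\theta I)(u+t)=\eta-\omega u$ and $Q=I-E_1$. Then $\|Qw\|\asymp\tilde\varepsilon$. Also $\|Q\eta\|\asymp h$, because $\eta\perp u$. This gives $\tilde\varepsilon\lesssim h+\varepsilon^3$ and $h\lesssim\tilde\varepsilon+\varepsilon^3$.

It remains to show that $\tilde\varepsilon\gtrsim\varepsilon^3$. Take $v=f_l(A)u$, with $l=1$ for CG and $l=2$ for MINRES. Then $v\perp w$ and $\|v\|\lesssim\varepsilon$. Since $f_1(\lambda_1)=\lambda_1-\theta$ and $f_2(\lambda_1)=(\lambda_1-\theta)^2-\|r\|^2$, we have $|x_1^*v|\asymp\varepsilon^2$. Also $|x_1^*w|\asymp\varepsilon^2$. Therefore

$$\varepsilon^4\asymp|v^*E_1w|=|v^*Qw|\lesssim\varepsilon\tilde\varepsilon.\qquad\square$$

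When $h>0$, put $z_i=y_i^2P(\lambda_i)/h^2$. For restarted CG, the corresponding quantities appear in the duality relation of [13, Section 3]. If $i\ge2$ and $y_i>0$, formula (10) becomes

$$\tilde y_i=|D_i(y)|,\qquad D_i(y)=\kappa_i\Big(\frac{h^2z_i}{y_i}-\omega y_i\Big). \tag{12}$$

The *position* of an index in a set is its rank in increasing order, starting from $1$.

**Lemma 2.3.** *There is $\gamma>0$, depending only on $A$, such that the following hold when $h>0$.*

1. *For all $i$, $|z_i|\le y_i/h$ and $|z_i|\lesssim1$. At least $m+2$ indices satisfy $|z_i|\gtrsim1$.*
2. *Suppose that $|S|=m+2$ and $|z_l|\le\gamma$ for $l\notin S$. If $i$ has position $\nu$ in $S$, then $(-1)^\nu z_i\asymp1$.*
3. *If $y_{(m+2)}\le\gamma y_{(m+1)}$, then $\tilde y_i\asymp y_i$ whenever $y_i\le y_{(m+2)}$.*

*Proof.* By (9), $(-1)^m\sum_{i\notin T}z_i\pi_T(\lambda_i)\asymp1$ for every set $T$ of $m+1$ indices.

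(1) The first bound follows from $y_i|P(\lambda_i)|\le h$. By (11), it bounds $z_i$ outside a set $S$ indexing the $m+2$ largest $y_i$. To bound $z_i$ for $i\in S$, take $T=S\setminus\{i\}$. For the last assertion, let $T$ index the $m+1$ largest $|z_i|$.

(2) Take $T=S\setminus\{i\}$. The sign of $\pi_T(\lambda_i)$ is $(-1)^{m+2-\nu}$.

(3) Let $T$ index the $m+1$ largest $y_l$. On $T$, we have $|P(\lambda_l)|\le h/y_l\lesssim\gamma$. The divided difference of $P$ on $T\cup\{i\}$ is $p_m$, so $|P(\lambda_i)|\asymp1$. Now use (10). $\square$

## 3. Convergence Orders of the JD Iteration

We begin with the known estimate, which is also immediate from (11).

**Lemma 3.1** (compare [1, 5, 7]). *If $1<\rho\le3$ and $\|\eta\|\le\xi\|r\|^\rho$, then $\|\tilde r\|\lesssim(1+\xi)\|r\|^\rho$.*

To see when this can be sharp at every step, suppose that $h=\varepsilon^\rho$ and $y_i=\varepsilon^a$. The two terms in (12) normally have exponents $2\rho-a$ and $a+2$. They can cancel only if $a=\rho-1$. This leads us to define, for $1<\rho<3$,

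$$\psi(a)=\frac{\min\{a+2,\ 2\rho-a\}}{\rho},$$

which maps $[1,\rho]$ into $[1,\rho)$. Also put $c_1=1$ and $c_{j+1}=(c_j+2)/\rho$, so that

$$c_j=\rho^{1-j}+2\sum_{l=1}^{j-1}\rho^{-l}=\frac{2-(3-\rho)\rho^{1-j}}{\rho-1}. \tag{13}$$

By the first expression, $c_j-(\rho-1)$ is strictly decreasing in $\rho$ and changes sign on $(1,3)$. By the second, it vanishes exactly when $\rho$ solves (5). Thus $\rho_j$ is well defined and is characterized by $c_j=\rho-1$. Since $c_j$ increases strictly with $j$, so does $\rho_j$.

**Lemma 3.2.** *If $1<\rho<3$ and the orbit $1,\psi(1),\psi^2(1),\dots$ contains $\rho-1$, then $\rho=\rho_j$ for some $j$.*

*Proof.* The orbit lies in $[1,\rho)$, so $\rho\ge2$. It agrees with $c_1,c_2,\dots$ up to and including its first term that is at least $\rho-1$. If this term equals $\rho-1$, we are done.

Otherwise, the term lies in the interval $(\rho-1,(\rho+1)/\rho]$, whose right endpoint is the maximum of $\psi$. Hence $\rho^2-2\rho-1<0$. On this interval $\psi$ decreases, and

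$$\psi\Big(\frac{\rho+1}{\rho}\Big)-(\rho-1)=-\frac{(\rho-1)(\rho^2-2\rho-1)}{\rho^2}>0.$$

So the interval is invariant and the orbit never meets $\rho-1$, a contradiction. $\square$

Put $q_k=\ln\varepsilon_{k+1}/\ln\varepsilon_k$. Call $\rho>1$ *sustainable with $\bar m$ inner steps* if, for every $N$, there is a run of $N$ consecutive outer steps in which

$$\varepsilon_k\le1/N,\qquad |q_k-\rho|\le1/N,\qquad m_k\le\bar m.$$

Different $N$ may use different starting vectors, and $\bar m=n-1$ imposes no restriction. An exact order greater than one is sustainable with $\limsup m_k$ inner steps.

**Theorem 3.1.** *Let $\rho>1$, $\rho\ne3$, be sustainable with $\bar m$ inner steps. Then $\rho=\rho_j$ for some $j$ with $j\le n-3$ and $2\lceil j/2\rceil\le\bar m$.*

*Proof.* By (11), $\rho<3$. Number the steps of each run from $0$, and let $N\to\infty$ along a diagonal subsequence. We may assume that, for every fixed $k$, the integer $m_k$ is eventually constant and the limits

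$$a_{k,i}=\lim\frac{\ln y_i^{(k)}}{\ln\varepsilon_k}\in[0,\infty],\qquad \zeta_{k,i}=\lim z_i^{(k)}$$

exist. Here (11) gives $h=\varepsilon_k^{\rho+o(1)}$ at step $k$. Thus $z^{(k)}$ is defined and bounded, and $\omega\asymp\varepsilon_k^2$. Note that $a_{k,1}=0$ and $\min_{i\ge2}a_{k,i}=1$.

Define $U_k=\{i:a_{k,i}<\rho\}$ and $S_k=\{i:\zeta_{k,i}\ne0\}$. By (11) and Lemma 2.3(1),

$$|U_k|\le m_k+1,\qquad |S_k|\ge m_k+2,\qquad a_{k,i}=\rho\ \text{ for } i\in S_k\setminus U_k. \tag{14}$$

Comparing the two terms in (12), we obtain $a_{k+1,i}=\psi(a_{k,i})$ for $i\ge2$ in each of the following cases:

* (A) $a_{k,i}<\rho-1$, when the second term dominates;
* (B) $a_{k,i}>\rho-1$ and $i\in S_k$, when the first term dominates;
* (C) $a_{k,i}=\rho-1$ and $\zeta_{k,i}<0$, when the two contributions have the same sign.

In particular, every $i\in S_k\setminus U_k$ has $a_{k+1,i}=\psi(\rho)=1$.

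Suppose first that $\rho$ is none of the $\rho_j$. Let $G_k\subseteq U_k$ consist of the indices whose exponent $a_{k,i}$ lies in the $\psi$-orbit of $1$. By Lemma 3.2, none of these exponents is $\rho-1$. Hence $G_{k+1}$ contains the disjoint sets $G_k\cap S_k$ and $S_k\setminus U_k$. By (14),

$$|G_{k+1}|\ge|G_k|-|U_k\setminus S_k|+|S_k\setminus U_k|=|G_k|+|S_k|-|U_k|\ge|G_k|+1.$$

This cannot hold for all $k$. Therefore $\rho=\rho_j$ for some $j$.

By (A), each of the exponents $c_1<\dots<c_j=\rho-1$ occurs at every step $k\ge j-1$. Counting also the index $1$, we get $|U_k|\ge j+1$, so $m_k\ge j$. If some $m_k$ is at least $j+1$, then $\bar m\ge j+1$ and $n\ge|S_k|\ge j+3$, as required.

It remains to consider the case $m_k=j$ for all $k\ge j-1$. For these $k$, the set $U_k$ consists of $1$ and exactly one index for each of $c_1,\dots,c_j$. Only one index has exponent $1$ at step $k+1$, so $|S_k\setminus U_k|\le1$. By (14), $S_k$ contains $U_k$ and has exactly $j+2$ elements.

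The index with exponent $\rho-1$ must have even position in $S_k$. Otherwise, Lemma 2.3(2) and (C) would give it the next exponent $(\rho+1)/\rho$. This is $c_{j+1}$, which lies in $(c_j,\rho)$, contrary to the description of $U_{k+1}$.

By (A) and (B), every index in $S_k\setminus\{1\}$ has exponent $\rho-1$ at some step $k'\ge k$. Apply this to the largest index in $\bigcup_{k\ge j-1}S_k$. Its position at that step is $j+2$, so $j$ is even and $\bar m\ge j=2\lceil j/2\rceil$. Finally, if $n=j+2$, then $S_k=\{1,\dots,n\}$ for all $k\geq j-1$. The index $3$ would always have odd position, a contradiction. Thus $n\ge j+3$. $\square$

We next show that every remaining order is attained. The construction arranges a nearly complete cancellation in (12) at every outer step.

**Theorem 3.2.** *Let $1\le j\le n-3$ and $\rho=\rho_j$, and fix either solver. There is $\xi_0>0$ with the following property. Given $\xi\ge\xi_0$, stop each inner iteration at the first $m$ for which $\|\eta\|\le\xi\|r\|^\rho$. Then, for every sufficiently large $L$, some starting vector gives*

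$$\|r_k\|\asymp e^{-L\rho^k},\qquad \|\eta_k\|\asymp\|r_{k+1}\|\asymp\|r_k\|^\rho,\qquad m_k\le2\lceil j/2\rceil$$

*for all $k\ge0$.*

*Proof.* By restricting to an invariant subspace, we may assume that $n=j+3$. A step depends on $u$ only through $y$. For fixed $m\le n-2$, the functions $D_i$ are continuous where all $y_i>0$. We first prescribe the numbers $m_k$ and check the stopping rule at the end.

*Step 1: a periodic schedule.* Define a periodic sequence $(\sigma_k)_{k\in\mathbb Z}$ by the table below. The indices $\sigma_{k-j+1},\dots,\sigma_{k+1}$ are distinct. The one remaining element of $\{2,\dots,j+3\}$ is called the *spare* at step $k$.

| Case | One period of $\sigma$ | Spare | $m_k$ |
|---|---|---|---|
| (a) $j$ even | $3,5,\dots,j+3,\ j+2,j,\dots,2$ | $\sigma_{k+2}=\sigma_{k-j}$ | $j$ |
| (b) $j\ge3$ odd | $3,4,\dots,j+3$, with $\sigma_k\equiv k \pmod 2$ | $2$ | $j$ for odd $k$; $j+1$ for even $k$ |
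| (c) $j=1$ | $2,4$ | $3$ | $2$ |

Let $S_k$ consist of all indices if $m_k=j+1$, and of all except the spare if $m_k=j$. Let $R_k=\{\sigma_{k-j+1}\}$, except that $R_k=\{\sigma_{k-j+1},2\}$ in case (b) with $k$ even.

Every element of $R_k$ has even position in $S_k$. In case (a), the omitted index is the predecessor of $i=\sigma_{k-j+1}$ in the period. It is smaller than $i$ exactly when $i$ is odd. In case (b), $\sigma_{k-j+1}\equiv k\pmod2$, and the index $2$ is omitted exactly for odd $k$. Case (c) is immediate.

*Step 2: target sizes.* Let $M\ge1$, to be fixed later. Introduce parameters $s_k\in[-M,M]$ for $k\ge0$, and put $s_k=0$ for $k<0$. In case (b), also introduce $s_k'\in[-2M,2M]$ for even $k\ge0$. We seek positive numbers $\alpha_k$, $k\in\mathbb Z$, satisfying

$$\alpha_{k+1}=e^{s_k}\alpha_k\,\beta_{k,k-j+1},\qquad\text{where }\ \beta_{k,l}=\alpha_l\prod_{i=l}^{k-1}\alpha_i^2. \tag{15}$$

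Empty products equal $1$. In logarithms, (15) is a linear recurrence with characteristic polynomial

$$\chi(x)=x^j-x^{j-1}-1-2\sum_{i=0}^{j-2}x^i=\frac{x^{j-1}(x^2-2x-1)-(x-3)}{x-1}.$$

Thus $\chi(\rho)=0$.

No zero of $\chi$ lies on the unit circle. Such a zero would satisfy $|x^2-2x-1|=|x-3|$. With $b=\operatorname{Re}x$, this reads $8-4b^2=10-6b$, so $b=1$ or $b=1/2$. The first is excluded by $\chi(1)=1-2j$. In the second case, $x$ is a sixth root of unity with $x^2=x-1$, and $x^{j-1}=(3-x)/(2+x)$. The right side has real part $11/14$, which is impossible for a sixth root of unity.

Hence $x^{j-1}/\chi(x)=\sum_{l\in\mathbb Z}w_lx^l$ on the unit circle, with real $w_l$ and $\sum|w_l|<\infty$. A solution of (15) is

$$\alpha_k=\exp(-L\rho^k+d_k),\qquad d_k=\sum_lw_ls_{k+l}.$$

We have $|d_k|\lesssim M$, and each $d_k$ is continuous in the parameters for the product topology.

Define target vectors by $Y^{(k)}_1=1$ and $Y^{(k)}_{\sigma_l}=\beta_{k,l}$ for $k-j+1\le l\le k+1$. The entry of the spare is:

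* $\alpha_{k+2}$ in case (a);
* $e^{-s_k'}\beta_{k,k-j+1}$ for even $k$, and $Y_2^{(k+1)}$ for odd $k$, in case (b);
* $\exp(-\tfrac43L2^k)$ in case (c).

Every entry of $Y^{(k)}$ has the form $\exp(-aL\rho^k+O(M))$. We call $a$ its *level*. By (13), the indices $\sigma_k,\sigma_{k-1},\dots,\sigma_{k-j+1}$ have levels $c_1,\dots,c_j$, and $\sigma_{k+1}$ has level $\rho$. The spare has level $\rho^2$ in case (a) and $4/3$ in case (c). In case (b), its level is $\rho-1$ for even $k$ and $\rho(\rho-1)>\rho$ for odd $k$.

Thus exactly $m_k+1$ indices have level below $\rho$, and together with $\sigma_{k+1}$ they form $S_k$. The indices of level $\rho-1$ are exactly those in $R_k$. Each of them has level at least $\rho$ at step $k+1$.

*Step 3: a modified iteration.* Put $y^{(0)}=Y^{(0)}$ and, using $m_k$ inner steps, define

$$y_i^{(k+1)}=\begin{cases}Y_i^{(k+1)},&i\in R_k\cup\{1\},\\ |D_i(y^{(k)})|,&\text{otherwise.}\end{cases}$$

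We say that the indices in $R_k$ are reset. Let $\Delta_{k,i}=|\ln(y_i^{(k)}/Y_i^{(k)})|$. We claim that there is $C_1$, independent of $M$ and $L$, such that for all $L\ge L_0(M)$ and all parameter values,

$$\Delta_{k,i}\le\begin{cases}C_1M(k+1)&\text{for the spare in case (c)},\\ C_1&\text{otherwise.}\end{cases} \tag{16}$$

Assume (16) up to step $k$. At each of these steps, $\ln y_i/\ln\varepsilon$ differs from the level of $i$ by $O(M/L)$, uniformly in the step. There are only finitely many levels. So, for large $L$, Lemmas 2.2 and 2.3 give

$$\varepsilon\asymp y_{\sigma_k},\quad h\asymp y_{\sigma_{k+1}},\quad \omega\asymp\varepsilon^2,\quad |z_i|\asymp1\ \ (i\in S_k),\quad z_i>0\ \ (i\in R_k). \tag{17}$$

By (12) and Lemma 2.3(3), we also have, for $i\ge2$,

$$|D_i(y)|\asymp\begin{cases}y_i,&\text{level at least }\rho,\\ y_{\sigma_k}^2\,y_i,&\text{level below }\rho-1,\\ y_{\sigma_{k+1}}^2/y_i,&\text{the spare in case (c).}\end{cases} \tag{18}$$

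The same relations hold at the earlier steps. Their constants depend only on $A$, and not on $C_1$ or $M$. Let those in (18) lie between $e^{-C_0}$ and $e^{C_0}$.

The target vectors obey the first two rules in (18) with equality. Follow an index, other than the spare in case (c), from its last reset or from step $0$. It first spends at most two steps at levels at least $\rho$, each adding at most $C_0$ to its $\Delta$. In particular, the index of level $1$ always has $\Delta\le2C_0$. The index then spends at most $j-1$ steps at levels below $\rho-1$, each adding at most $C_0+4C_0$, and is reset again. Hence $\Delta_{k+1,i}\le5jC_0$.

For the spare in case (c), $Y_3^{(k+1)}Y_3^{(k)}=e^{-2d_{k+1}}\alpha_{k+1}^2$. Its $\Delta$ therefore grows by at most $5C_0+2|d_{k+1}|\lesssim M$ per step. This proves (16), with $C_1$ depending only on $A$.

*Step 4: choice of the parameters.* For $i\in R_k$, put

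$$F_{k,i}=D_i(y^{(k)})-Y_i^{(k+1)}.$$

This is a continuous function of the parameters. By (12), it has the sign of

$$\frac{h^2z_i}{\omega y_i^2}-1-\frac{Y_i^{(k+1)}}{\kappa_i\omega y_i}. \tag{19}$$

The last fraction lies in $(0,1)$ for large $L$. Indeed, its numerator is at most $\varepsilon^{\rho^2-O(M/L)}$, its denominator is $\varepsilon^{\rho+1+O(M/L)}$, and $\rho^2>\rho+1$.

By (15)–(17), the first fraction is $\asymp e^{2s_k}$ for $i=\sigma_{k-j+1}$. For the spare in case (b), it is $\asymp e^{2s_k+2s_k'}$. These constants do not depend on $M$. Associate $F_{k,\sigma_{k-j+1}}$ with $s_k$ and, in case (b), $F_{k,2}$ with $s_k'$. Now fix $M$ large enough, and then take $L$ large. Each function is positive when its parameter is at the upper endpoint and negative when it is at the lower endpoint, whatever the other parameters are.

We apply the Poincaré–Miranda argument to the product of the parameter intervals. Subtract from each parameter its associated function, and project the result back onto its interval. This defines a continuous self-map of a compact convex subset of $\mathbb R^{\mathbb N}$. By the Schauder–Tychonoff theorem, it has a fixed point. The signs exclude the endpoints, so every $F_{k,i}$ vanishes at the fixed point.

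For these parameters, the resets change nothing. Thus $(y^{(k)})$ is a true run of Algorithm 1, started from a multiple of $\sum_iy_i^{(0)}x_i$, where the $x_i$ are unit eigenvectors.

*Step 5: the stopping rule.* By (16) and (17), $\|r_k\|\asymp e^{-L\rho^k}$ and $\|\eta_k\|\asymp e^{-L\rho^{k+1}}$. Hence $\|\eta_k\|\le\xi_0\|r_k\|^\rho$, with $\xi_0$ independent of $L$. After $m<m_k$ inner steps, the residual norm is $\asymp y_{(m+2)}$, and this entry has level below $\rho$. For fixed $\xi\ge\xi_0$ and large $L$, that norm exceeds $\xi\|r_k\|^\rho$ for every $k$. The rule therefore stops exactly at $m_k$. $\square$

The two theorems give the classification. Its second part applies whether or not the limit (4) exists.

**Theorem 3.3.** *For Algorithm 1 with either solver, the following hold.*

1. *Among runs converging to $x_1$, the set of exact orders greater than one is*
$$\Sigma_n=\{\rho_j:1\le j\le n-3\}\cup\{3\}.$$
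2. *Let $\rho\in(1,3)\setminus\Sigma_n$. There is $\rho'>\rho$, depending only on $A$ and $\rho$, such that every run converging to $x_1$ with $\|\eta_k\|=O(\|r_k\|^\rho)$ satisfies*
$$\|r_k\|\le\exp\big(-(\rho')^k\big)\quad\text{for all large }k.$$
*For $\rho\in\Sigma_n$, no such $\rho'$ exists.*

*Proof.* By (11), exact solves give exact order $3$. Together with Theorems 3.1 and 3.2, this proves (1) and the last assertion of (2).

Let $\rho\in(1,3)\setminus\Sigma_n$. By Theorem 3.1, there is $N$ such that every sufficiently late block of $N$ steps contains a step with $|q_k-\rho|>1/N$. Lemma 3.1 gives $\liminf q_k\ge\rho$, so eventually that step has $q_k>\rho+1/N$. Multiplying the ratios $q_k$ yields

$$\liminf_{k\to\infty}|\ln\varepsilon_k|^{1/k}\ge\rho^{1-1/N}(\rho+1/N)^{1/N}>\rho.$$

Any $\rho'$ strictly between the last two numbers will do. $\square$

Replacing $A$ by $\mu A$, with $\mu>0$, leaves a run with prescribed $m_k$ unchanged and multiplies $\|\eta\|/\|r\|^\rho$ by $\mu^{1-\rho}$. Theorem 3.2 with $j=1$ therefore shows that the quadratic rate in [1, Corollary 4.1] cannot be raised.

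**Corollary 3.1.** *For every $\xi>0$ and either solver, some positive multiple of $\operatorname{diag}(1,2,3,4)$ has starting vectors arbitrarily close to $x_1$ with the following property. The rule $\|\eta\|\le\xi\|r\|^2$ stops after exactly two inner steps at every outer step, the run converges to $x_1$, and $\|r_{k+1}\|\asymp\|r_k\|^2$.*

The exclusion of the other orders is an asymptotic effect of finite dimension. Suppose that $\rho\in(1,3)$ is none of the $\rho_j$. Start from $y_i=\delta^{\rho^{i-2}}$ for $i\ge2$, take $m_k=k+1$, and let $\delta\to0$. By induction from Lemmas 2.2, 2.3, and 3.2, the exponents at step $k\le n-3$ are

$$0,\ \psi^k(1),\ \dots,\ \psi(1),\ 1,\ \rho,\ \rho^2,\ \dots.$$

So the method can imitate the order $\rho$ for $n-2$ outer steps.

## 4. Sharp Estimate for the Iteration Number

Theorem 4.2 of [1] gives an inner iteration number that suffices for the outer residual to decrease. For each exact order in $(1,3)$, we can now give the least possible number.

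**Theorem 4.1.** *Let $1\le j\le n-3$. Among the runs of Algorithm 1 converging to $x_1$ with exact order $\rho_j$,*

$$\min\ \limsup_{k\to\infty}m_k=2\lceil j/2\rceil.$$

*Consequently, the exact orders in $(1,3)$ attainable with at most $\bar m$ inner steps are the $\rho_j$ with $j\le\min\{n-3,\ 2\lfloor\bar m/2\rfloor\}$.*

*Proof.* Theorem 3.1 gives the lower bound, and Theorem 3.2 attains it. $\square$

Thus one inner step allows no exact order in $(1,3)$. Two inner steps allow order $2$ when $n\ge4$ and order $(1+\sqrt{13})/2$ when $n\ge5$, although no correction equation is solved exactly. This differs from linear systems, where a nonterminating CG iteration with a fixed restart length converges at best linearly [12].

Forsythe's argument for that fact survives here with an error term, even under preconditioning. Let $K$ be a fixed Hermitian positive definite matrix, and precondition CG or MINRES by $\Pi K\Pi$ on $u^\perp$. Constants may now depend on $K$ as well.

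**Lemma 4.1.** *In the preconditioned iteration near $x_1$, if $m_{k+1}\le m_k$, then*

$$\varepsilon_{k+1}^2\lesssim\varepsilon_k\varepsilon_{k+2}+\varepsilon_k^4. \tag{20}$$

*Proof.* We drop $k$ and mark step $k+1$ by a tilde. The inverse of the preconditioner, extended by zero on $u$, is

$$H=K^{-1}-\frac{K^{-1}uu^*K^{-1}}{u^*K^{-1}u}.$$

Put $B=JH$. Let $W=J^{-1}$ for CG and $W=H$ for MINRES. On $u^\perp$, the $W$-norm is uniformly equivalent to the Euclidean norm, and $B$ is $W$-self-adjoint with eigenvalues $\asymp1$.

The residual $\eta=p(B)r$ has least $W$-norm among polynomials of degree at most $m$ with $p(0)=1$. The zeros of $p$ lie in the spectral interval of $B$ on $u^\perp$. Hence its coefficients are bounded and $\|t\|\lesssim\varepsilon$. It follows that $\tilde u=u+O(\varepsilon)$ and $\tilde B=B+O(\varepsilon)$. Moreover,

$$\tilde r=\frac{(I-\tilde u\tilde u^*)\big(\eta+(r^*t)u\big)}{\|u+t\|}=\eta+O(\varepsilon\|\eta\|+\varepsilon^3). \tag{21}$$

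The next residual polynomial $\tilde p$ has degree at most $m$ and satisfies $\tilde p(0)=1$. By minimality, $\eta$ is $W$-orthogonal to $(\tilde p-p)(B)r$. Therefore

$$\|\eta\|_W^2=\langle\eta,\tilde p(B)r\rangle_W=\langle\tilde p(B)\eta,r\rangle_W\lesssim\varepsilon\big(\|\tilde\eta\|+\varepsilon\|\eta\|+\varepsilon^3\big),$$

where we used (21) and $\tilde\eta=\tilde p(\tilde B)\tilde r$. Young's inequality gives $\|\eta\|^2\lesssim\varepsilon\|\tilde\eta\|+\varepsilon^4$.

Finally, (21) at the two steps gives $\varepsilon_{k+1}\lesssim\|\eta\|+\varepsilon_k^3$ and $\|\tilde\eta\|\lesssim\varepsilon_{k+2}+\varepsilon_k^3$. This proves (20). $\square$

**Theorem 4.2.** *Consider a nonterminating run converging to $x_1$, with CG or MINRES started from zero and any fixed Hermitian positive definite preconditioner $K$. If $\liminf q_k\ge\rho$ with $1<\rho<2$, then*

$$\limsup_{k\to\infty}q_k\ge\min\Big\{2,\frac1{2-\rho}\Big\}>\rho.$$

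*In particular, no such run has an exact order in $(1,2)$.*

*Proof.* The strict inequality follows from $\rho(2-\rho)<1$. Suppose that the first inequality fails. Then there is $\delta>0$ such that, for all large $k$,

$$2q_k+\delta\le\min\{4,\ 1+q_kq_{k+1}\}.$$

The three terms in (20) are $\varepsilon_k^{2q_k}$, $\varepsilon_k^{1+q_kq_{k+1}}$, and $\varepsilon_k^4$. So (20) fails for all large $k$, and Lemma 4.1 forces $m_{k+1}>m_k$. This is impossible, since $m_k$ is bounded by the size of $A$. $\square$

## 5. Concluding Remarks

For a simple smallest eigenvalue and unpreconditioned CG or MINRES, we have found all exact orders greater than one of the simplified JD method. For each order in $(1,3)$, we have also found the least number of distinct eigenvalues and of inner iterations that it needs. The quadratic estimate of [1] is attained, and no exact order lies strictly between the linear and quadratic cases treated there.

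The results are asymptotic and concern exact arithmetic. The starting vectors in Theorem 3.2 are finely tuned, and we do not claim that they are typical. We have not determined the best $\rho'$ in Theorem 3.3 or the orders above two in the preconditioned case.
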